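# Coarsening Bias with Many Ordered Mediators: A Sharp Logarithmic Rate under Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-specific effects through $J$ ordered mediators are identified by an iterated integral in which each mediator is drawn under its own exposure level. Ou and Nabi (2026) study the error of discretizing such functionals for one or two mediators, and propose a correction based on within-bin means. We determine how the error behaves when there are many mediators. Suppose the mediators lie in a cube and each is cut into $K\ge2$ bins of equal width. Suppose also that the outcome regression and the log conditional densities satisfy dimension-free smoothness bounds, including a bound on the total influence of the exposure. Then the worst-case error of the *uncorrected* coarsened functional has exact order
$$\min\{1,\;K^{-2}\log(S+1)\},$$
where $S$ counts the switches of exposure level along the causal order. This holds for every $J$ and every exposure pattern. For $S\ge8$, with $J$ allowed to grow with the sample size, no estimator computed from the binned data improves this order: two distributions with arbitrarily close binned laws can have targets this far apart. By comparison, a known quadrature bound shows that the within-bin-mean correction has worst-case error at least of order $\min\{1,J/K^2\}$ on the same class.

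## 1 Introduction

With several causally ordered mediators, a path-specific mean is obtained by drawing each mediator from its conditional law at a prescribed exposure level and then averaging the outcome regression (Avin et al., 2005; Shpitser, 2013). For natural direct and indirect effects the prescribed level changes once. It changes repeatedly when the mediators of interest are interleaved with other post-exposure variables, as in longitudinal studies. If the mediators are categorized, every step of the formula conditions on an incomplete history, and the errors may accumulate.

The bias from adjusting for a categorized variable has been studied since Cochran (1968). Iacus et al. (2011) bound it under Lipschitz conditions, and Ogburn and VanderWeele (2013) give conditions under which coarse adjustment reduces confounding. Wang and Zhou (2016) study how fast the number of propensity strata should grow, and Liu (2026) derives a bias decomposition and sensitivity bounds. These results concern a single adjustment step. Adams et al. (2020) treat many steps, but coarsen time rather than the values of the variables.

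The closest work is Ou and Nabi (2026). For one mediator and bin width $w$, they bound the coarsening error by $O(w)$ and reduce it to $O(w^2)$ by evaluating the outcome regression at within-bin means. Their Appendix B extends the correction to two ordered mediators, with error $O(w_1^2+w_2^2)$. That bound suggests a cost of $w^2$ for every discretized mediator.

We show that under the smoothness conditions of Section 2 the true cost is logarithmic. The uncorrected functional has error $O\{w^2\log(S+1)\}$, where $S$ is the number of switches, whatever the number of mediators (Theorem 3.1). For equal-width bins on a cube, an explicit example attains this order, capped at a constant, for every exposure pattern (Theorem 3.3). The within-bin-mean correction does pay for every mediator, so its worst-case error can be much larger than that of no correction (Lemma 4.1). Finally, for $S\ge8$ and sufficiently many mediators, no procedure based on a binned sample removes the logarithm (Theorem 5.1).

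The logarithm has the same origin as the one in the norm of triangular truncation (Kwapień and Pełczyński, 1970) and in perturbation bounds for the Cholesky factor (Drmač et al., 1994; Edelman and Mascarenhas, 1995). Binning is not a linear perturbation, however, and stage-by-stage Taylor remainders grow with $J$. The main work is to obtain bounds that hold uniformly in $J$ and $w$ for nonlinear, non-Gaussian models. Borrowed tools are credited where they are used.

## 2 Target estimands

Let $A\in\{0,1\}$ be the exposure and $Y$ the outcome. Let $M=(M_1,\dots,M_J)$ be ordered mediators with values in a product $\mathcal M$ of closed intervals, possibly unbounded. We condition on baseline covariates and suppress them. The upper bounds can be averaged over covariates, and the lower bounds need none.

Write $f_j(m_j\mid m_{<j},e)>0$ for the conditional density of $M_j$ given the earlier mediators and $A=e$, and put $\ell_j^e=\log f_j(\cdot\mid\cdot,e)$. For $b\in\{0,1\}^J$, let $P^b$ be the law with density $\prod_jf_j(m_j\mid m_{<j},b_j)$.

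An *exposure pattern* is a vector $a\in\{0,1\}^{J+1}$, whose last entry is the level assigned to the outcome. Write $P^a$ for $P^{(a_1,\dots,a_J)}$, let $\mu(m)=\mathbb E(Y\mid M=m,A=a_{J+1})$, and let $Q=\{\mu,f_1,\dots,f_J\}$. The target and the number of switches are
$$\theta(Q)=\int\mu\,dP^a,\qquad S=\#\{j\le J:a_j\ne a_{j+1}\}.$$
For $J=1$ and $J=2$ these are the conditional functionals of Ou and Nabi (2026). Natural effects through the whole vector $M$ involve only patterns with $S\le1$.

We use three conditions, each required at every point of $\mathcal M$. Vector norms are Euclidean and matrix norms are operator norms.

**(A1)** Each $\ell_j^e$ is twice continuously differentiable, and $\big\|\nabla^2\sum_{j=r}^s\ell_j^{b_j}\big\|\le\Lambda$ for all $r\le s$ and all $b$.

**(A2)** There are constants $D_1,\dots,D_J$ such that, for every $T\subseteq\{1,\dots,J\}$,
$$\Big|\nabla\sum_{j\in T}(\ell_j^1-\ell_j^0)\Big|^2\le D_T^2:=\sum_{j\in T}D_j^2 .$$
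We write $D=D_{\{1,\dots,J\}}$.

**(A3)** The function $\mu$ is continuously differentiable, with $0\le\mu\le1$ and $|\nabla\mu|\le L$.

Condition (A1) excludes nearly collinear mediators. The constant $D$ measures the total influence of the exposure on the mediators. No sparsity, Markov property or log-concavity is assumed.

Let $\mathcal Q_J$ be the class in which $\mathcal M=[-1,1]^J$, conditions (A1)–(A3) hold with $\Lambda=L=1$ and $D\le1$, and $\nabla\mu$ is 1-Lipschitz.

## 3 Coarsened estimands

Let $h$ cut the range of each mediator into intervals of positive length at most $w$, and let $\widetilde M$ be the vector of bin labels. Define
$$P_h(k)=\prod_{j=1}^Jp(\widetilde M_j=k_j\mid\widetilde M_{<j}=k_{<j},A=a_j),\qquad \theta_h(Q)=\sum_k\mathbb E(Y\mid\widetilde M=k,A=a_{J+1})\,P_h(k).$$
The coarsening error is $\Delta_h(Q)=\theta_h(Q)-\theta(Q)$. It is zero when $S=0$, by iterated expectation.

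**Theorem 3.1.** *Assume (A1)–(A3) and $\Lambda w^2\le1$. Let $\widetilde P^a$ be the law of $\widetilde M$ under $P^a$. Then*
$$\mathrm{TV}(P_h,\widetilde P^a)\le w^2D\sqrt\Lambda\,\lceil\log_2(S+1)\rceil, \tag{1}$$
$$|\Delta_h(Q)|\le w^2D\Big\{\frac L5+\sqrt\Lambda\,\lceil\log_2(S+1)\rceil\Big\}. \tag{2}$$

The proof is in Appendix A.1. Neither bound involves $J$. Inequality (1) controls the whole counterfactual law of the binned mediators.

**Remark 3.2.** Suppose $M\mid A=e\sim N(\nu_e,\Sigma)$, and let $\Sigma=FF^\top$ with $F$ lower triangular. Put $\xi=F^{-1}(m-\nu_0)$ and $y=F^{-1}(\nu_1-\nu_0)$. Then $\ell_j^e=-(\xi_j-ey_j)^2/2$ up to a constant. Hence (A1) and (A2) hold with $\Lambda=\|\Sigma^{-1}\|$ and $D=\sqrt\Lambda\,|y|$, where $|y|$ is the Mahalanobis distance between the arms. On a grid of width $w\le\Lambda^{-1/2}$, the bound (1) becomes $w^2\|\Sigma^{-1}\|\,|y|\,\lceil\log_2(S+1)\rceil$.

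The next result shows that the logarithm is present for every pattern.

**Theorem 3.3.** *There are absolute constants $c_1,c_2>0$ such that, for all $J\ge1$, all patterns $a$, and $K\ge2$ equal-width bins per mediator,*
$$c_1\min\Big\{1,\frac{\log(S+1)}{K^2}\Big\}\le\sup_{Q\in\mathcal Q_J}|\Delta_h(Q)|\le c_2\min\Big\{1,\frac{\log(S+1)}{K^2}\Big\}.$$

The proof is in Appendices A.2 and A.3. Thus the error vanishes uniformly over $\mathcal Q_J$ if and only if $\log(S+1)/K^2\to0$.

In the example used for $S\ge10$, there is no directed path from $A$ to $Y$, so every path-specific effect is zero. Some early mediators influence all the later ones. After binning, their within-bin residuals act as unmeasured common causes and induce correlations of operator norm $O(w^2)$. The coarsened formula treats these correlations as effects of earlier mediators on later ones. It therefore keeps only their lower triangular part, whose norm is larger by a factor of order $\log S$.

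## 4 Debiased coarsened estimands

The debiased functional of Ou and Nabi (2026) replaces each mediator in turn by its within-bin conditional mean, given the representatives already chosen. Continued to $J$ mediators, it is a weighted sum of at most $K^J$ values of $\mu$. The following bound applies to every such rule. As a statement about quadrature its order is known (Hinrichs et al., 2017), and Appendix A.4 gives a short proof for our class.

**Lemma 4.1.** *Consider a deterministic rule that may use the mediator densities in any way but sees $\mu$ only through its values at $K^J$ or fewer points. Its worst-case error for $\theta(Q)$ over $\mathcal Q_J$ is at least $\min\{1,J/K^2\}/400$. This remains true when $M$ is uniform and independent of $A$, in which case $\Delta_h(Q)=0$.*

Let $S\ge1$ and let $\rho$ be a small tolerance. By Theorem 3.3, the uncorrected functional reaches worst-case error $\rho$ with $K\asymp\sqrt{\log(S+1)/\rho}$ bins per mediator. The debiased functional needs $K\gtrsim\sqrt{J/\rho}$, and a different choice of representatives does not help. The correction keeps its value for a single mediator with a rough density, since its guarantee there does not require (A1) or (A2).

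## 5 Estimation from coarsened data

One might try to remove the logarithm by another correction, for example by deconvolving the bins. The next theorem limits all procedures that see only a binned sample.

**Theorem 5.1.** *There is an absolute constant $c_3>0$ with the following property. Take $K\ge2$ equal-width bins, $S\ge8$ and any $\rho>0$. Then there are $J$, a pattern with exactly $S$ switches, and two distributions with $Q,Q'\in\mathcal Q_J$ whose laws of $(A,\widetilde M,Y)$ are within total variation distance $\rho$, while*
$$|\theta(Q)-\theta(Q')|\ge c_3\min\Big\{1,\frac{\log(S+1)}{K^2}\Big\}.$$

The proof is in Appendix A.5. By Le Cam's two-point inequality, any estimator based on at most $1/(2\rho)$ binned observations has mean absolute error at least $|\theta(Q)-\theta(Q')|/4$ under one of the two distributions. This holds even if the analyst is told that the truth is one of the two. The bound does not decrease with the sample size, and it has the same order as the worst-case error of $\theta_h$.

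## 6 Discussion

On the class $\mathcal Q_J$, the cost of discretization is governed by the number of exposure switches, and only through its logarithm. For natural effects it is of order $K^{-2}$ for any number of mediators. For interleaved patterns, no fixed number of bins keeps the error below a certain absolute constant at all lengths.

Our results have three limitations. The lower bounds of Theorems 3.3 and 5.1 are for equal-width bins, and their constants are small and not optimized. In Theorem 5.1 the dimension depends on $\rho$ and the two binned laws are close rather than equal, so the theorem does not describe the identified set for fixed $J$. The upper bounds concern the population functional, and estimating it with many mediators requires further structure.

## Appendix A: Proofs

### A.1 Theorem 3.1

For probability mass functions, write $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$, so that $\mathrm{TV}\le H$. We need three lemmas. The first is the Helffer–Ledoux argument applied to a box (Ledoux, 2001; see also Menz, 2014, Remark 3.2).

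**Lemma A.1.** *Let $\nu\propto e^{-V}$ on a box with sides at most $w$, where $V$ is $C^2$ and $\|\nabla^2V\|\le\Lambda\le w^{-2}$. Then $\mathrm{Var}_\nu(f)\le(w^2/5)\,\mathbb E_\nu|\nabla f|^2$.*

*Proof.* On an interval of length at most $w$, a density proportional to $e^{tx}$ has Neumann spectral gap at least $\pi^2/w^2$. Along any coordinate, $V$ is within $\Lambda w^2/8\le1/8$ of its chord. By the Holley–Stroock perturbation principle, each one-dimensional conditional of $\nu$ has gap at least $\pi^2e^{-1/4}/w^2>7/w^2$.

Let $\mathcal L_i=\partial_i^2-(\partial_iV)\partial_i$ and $\mathcal L=\sum_i\mathcal L_i$. Let $f$ be a finite combination of the product cosines that satisfy the Neumann condition on the box. The one-dimensional gap gives $\mathbb E(\mathcal L_if)^2\ge7w^{-2}\mathbb E(\partial_if)^2$. For $i\ne j$, two integrations by parts give
$$\mathbb E(\mathcal L_if\,\mathcal L_jf)=\mathbb E(\partial_{ij}f)^2+\mathbb E(\partial_{ij}V\,\partial_if\,\partial_jf).$$
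The off-diagonal part of $\nabla^2V$ has norm at most $2\Lambda\le2w^{-2}$. Summing, we get $\mathbb E(\mathcal Lf)^2\ge5w^{-2}\mathbb E|\nabla f|^2$.

Since $\nabla V$ is bounded, $\mathcal L$ has the same domain as the Neumann Laplacian, and these functions $f$ form a core. Hence the nonzero spectrum of $-\mathcal L$ lies in $[5w^{-2},\infty)$. ∎

The second lemma says that, given the past bins, the exposure levels used in the past have only a second-order effect on all future bins together.

**Lemma A.2.** *Let $b,b'\in\{0,1\}^J$ satisfy $b\le b'$ or $b'\le b$ coordinatewise, and differ exactly on $T\subseteq\{1,\dots,j\}$. Given any value of $\widetilde M_{\le j}$, the conditional laws of $\widetilde M_{>j}$ under $P^b$ and $P^{b'}$ satisfy $H\le w^2\sqrt\Lambda\,D_T/10$.*

*Proof.* Write $x=m_{\le j}$ and $y=m_{>j}$. Both laws have the same kernel $p(y\mid x)$. Let $s=\nabla_x\log p(y\mid x)$. For interior $x$ and small $z$, (A1) gives
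$$p(y\mid x\pm z)\ge p(y\mid x)\exp(\pm z^\top s-\Lambda|z|^2/2).$$
Integrating over $y$ yields $\mathbb E\{\cosh(z^\top s)\mid x\}\le e^{\Lambda|z|^2/2}$. Using $\cosh r\ge1+r^2/2$ and letting $z\to0$, we get $\mathbb E(ss^\top\mid x)\preceq\Lambda I$.

Let $\psi$ be a finitely supported function of the future bins, and put $\Psi(x)=\mathbb E(\psi\mid x)$. Then $\nabla\Psi=\mathbb E(\psi s\mid x)$, so $|\nabla\Psi|^2\le\Lambda\,\mathbb E(\psi^2\mid x)$.

Put $\phi=\sum_{i\le j}(\ell_i^{b'_i}-\ell_i^{b_i})$. Since $b$ and $b'$ are comparable, (A2) gives $|\nabla\phi|\le D_T$. On the given cell, let
$$\nu_t\propto\exp\Big(\sum_{i\le j}\ell_i^{b_i}+t\phi\Big),\qquad0\le t\le1.$$
The exponent is a convex combination of two sums covered by (A1), so Lemma A.1 applies to $\nu_t$. Let $p_t$ be the law of the future bins when $x\sim\nu_t$. Then
$$\sum_k\psi(k)\,\dot p_t(k)=\mathrm{Cov}_{\nu_t}(\Psi,\phi)\le\frac{w^2}5D_T\sqrt\Lambda\,\Big\{\sum_k\psi(k)^2p_t(k)\Big\}^{1/2}.$$
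Taking the supremum over $\psi$ gives $(\sum_k\dot p_t^2/p_t)^{1/2}\le w^2D_T\sqrt\Lambda/5$. The claim follows from $H(p_0,p_1)\le\frac12\int_0^1(\sum_k\dot p_t^2/p_t)^{1/2}dt$. ∎

The third lemma passes between joint and one-step distances. Part (i) is a version of known inequalities (Kabanov et al., 1986; Jayram, 2009). Part (ii) uses a stopping argument of John–Nirenberg type.

**Lemma A.3.** *Let $P,P',P''$ be positive laws of a discrete sequence $(k_1,\dots,k_q)$. Let $H_r$ be the distance $H$ between the laws of $k_r$ given $k_{<r}$ under $P$ and under $P'$.*

*(i) $\mathrm{TV}(P,P')\le2\big(\mathbb E_P\sum_rH_r^2\big)^{1/2}$.*

*(ii) Suppose that, for every $s\ge m$ and every $k_{\le s}$, the conditional laws of $k_{>s}$ satisfy $H^2(P,P')\le\rho\le1/64$ and $\mathrm{TV}(P,P'')\le1/8$. Then $\mathbb E_{P''}\sum_{r>m}H_r^2\le10\rho$.*

*Proof.* (i) Let $x_r$ be the square root of the likelihood ratio of $P'$ to $P$ for $k_{\le r}$, and write $x_r=x_{r-1}(1+y_r)$. Under $P$ and given the past, $y_r$ has mean $-H_r^2/2$ and second moment $H_r^2$. Let $F(x)=(1-x)_+^2$.

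If $x_{r-1}\le1$, expanding $(1-x_r)^2$ shows that the conditional mean of $F(x_r)$ is at most $F(x_{r-1})+x_{r-1}H_r^2$. If $x_{r-1}>1$, then $F(x_r)\le y_r^2$. Thus $\mathbb EF(x_q)\le\mathbb E\sum_rH_r^2$. Finally, $\mathrm{TV}=\mathbb E(1-x_q^2)_+\le2\{\mathbb EF(x_q)\}^{1/2}$.

(ii) We may assume $\rho>0$. Condition on $k_{\le s}$ and put $W_s=\sum_{r>s}H_r^2$. Summing over $k_q,k_{q-1},\dots,k_{s+1}$ in turn gives
$$\sum_{k_{>s}}\sqrt{PP'}\prod_{r>s}(1-H_r^2/2)^{-1}=1.$$
The product is at least $1+W_s/2$, so $\sum\sqrt{PP'}\,W_s\le H^2(P,P')\le\rho$. The event $\{W_s>4\rho\}$ therefore has mass at most $1/4$ under $\min(P,P')$. Its conditional probability under $P''$ is at most $1/4+1/8+1/8=1/2$.

Let $\Omega\le2q$ be the supremum of $\mathbb E_{P''}(W_s\mid k_{\le s})$ over $s\ge m$ and all histories. Each $H_r^2$ with $r>m$ is at most $\rho$, by marginalization. Stopping when the partial sum first exceeds $4\rho$ gives $\Omega\le5\rho+\Omega/2$. ∎

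*Proof of Theorem 3.1.* Group the mediators into maximal runs of constant $a_j$, which we call stages. There are $q\le S+1$ stages. Put $N=\lceil\log_2q\rceil$ and $\kappa=w^2\sqrt\Lambda D/10$. If $q=1$, then $P_h=\widetilde P^a$. If $q>1$ and $\kappa>1/8$, the right side of (1) exceeds one. So for (1) we may assume $q>1$ and $\kappa\le1/8$.

Let $b(m,e)$ be the pattern that equals $e$ on the first $m$ stages and agrees with $a$ afterwards. Let $p_r^{m,e}$ be the law of the bins of stage $r$, given the earlier bins, under $P^{b(m,e)}$. If stage $r$ has level $e$, its conditional law is $p_r^{0,e}$ under $\widetilde P^a$ and $p_r^{r-1,e}$ under $P_h$.

For a dyadic interval $I=(m',m]$ of stages, let $T(I,e)$ be the set of mediators in those stages with $a_j\ne e$, and put $H_r^{I,e}=H(p_r^{m',e},p_r^{m,e})$. Apply Lemma A.3(ii) to the binned laws under $b(m',e)$, $b(m,e)$ and $a$. These patterns agree after stage $m$ and are pairwise comparable, so Lemma A.2 verifies the hypotheses. With expectations under $\widetilde P^a$,
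$$\mathbb E\sum_{r>m}(H_r^{I,e})^2\le10\,\big(w^2\sqrt\Lambda\,D_{T(I,e)}/10\big)^2.$$
As $I$ ranges over dyadic intervals of one length and $e$ over $\{0,1\}$, the sets $T(I,e)$ are disjoint. For each length, the right sides therefore sum to at most $10\kappa^2$.

The binary expansion of $r-1$ splits $(0,r-1]$ into dyadic intervals, at most one of each length $1,2,\dots,2^{N-1}$. By the triangle inequality, $H(p_r^{0,e},p_r^{r-1,e})$ is at most the sum of the corresponding $H_r^{I,e}$. Let $e_r$ be the level of stage $r$. Minkowski's inequality over the $N$ lengths gives
$$\Big\{\mathbb E\sum_rH^2(p_r^{0,e_r},p_r^{r-1,e_r})\Big\}^{1/2}\le N\sqrt{10}\,\kappa.$$
Lemma A.3(i) now gives (1), because $2\sqrt{10}/10<1$.

For (2), let $\mu_k$ and $\mu_k^a$ be the means of $\mu$ on cell $k$ under arm $a_{J+1}$ and under $P^a$. Then
$$\Delta_h(Q)=\sum_k\mu_k\{P_h(k)-\widetilde P^a(k)\}+\sum_k(\mu_k-\mu_k^a)\,\widetilde P^a(k).$$
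The first sum is bounded by (1), since $0\le\mu_k\le1$. For the second, a constant pattern is comparable with $a$, so we can interpolate as in Lemma A.2 with $j=J$. This gives $|\mu_k-\mu_k^a|\le\int_0^1|\mathrm{Cov}_{\nu_t}(\mu,\phi)|\,dt\le w^2LD/5$. ∎

### A.2 A matrix used in both lower bounds

Let $d\ge1$ and $n=2^{d+1}$. Let $I$ range over the $n/2-1$ dyadic subintervals of $\{1,\dots,n\}$ of length at least 4. There are $d$ such lengths. Let $\alpha_I,\beta_I\in\mathbb R^n$ vanish outside $I$ and equal $\pm|I|^{-1/2}$ on its four quarters, with signs
$$\alpha_I:(+,+,-,-),\qquad\beta_I:(-,+,+,-).$$
The $\alpha_I$ are Haar vectors. Each $\beta_I$ is the normalized difference of the Haar vectors of the two halves of $I$, as in the dyadic shift of Petermichl (2000). Each family is therefore orthonormal.

Define a matrix $\Gamma$ with $2n$ rows by $\Gamma_{2i-1,I}=\alpha_I(i)$ and $\Gamma_{2i,I}=\beta_I(i)$. Define the unit vectors $u=n^{-1/2}(1,0,1,0,\dots)$ and $v=n^{-1/2}(0,1,0,1,\dots)$. Directly from the definitions,
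$$\Gamma^\top\Gamma=2\,\mathrm{Id},\quad\Gamma^\top v=0,\quad\sum_I|\Gamma_{lI}|\le2,\quad\sum_I\sqrt{|I|}\,|\Gamma_{lI}|=d,\quad\sum_l|\Gamma_{lI}|=2\sqrt{|I|}. \tag{3}$$

If $|I|=4m$, the partial sums of $\sqrt{|I|}\,\alpha_I$ along $I$ are $\min(j,4m-j)$ for $j=1,\dots,4m$. Weighting them by the signs of $\beta_I$ gives $2m^2$. Hence $\sum_{i\le j}\beta_I(j)\alpha_I(i)=|I|/8$, and
$$\sum_{i<l}v_l\,(\Gamma\Gamma^\top)_{li}\,u_i=\frac1n\sum_I\frac{|I|}8=\frac d8. \tag{4}$$

In Appendices A.3 and A.5 we have $w=2/K\le1$, and $d$ is chosen so that $\delta:=w^2d\le1$. The number $\varepsilon>0$ is a sufficiently small absolute constant. Constants in $O(\cdot)$ are absolute and independent of $\varepsilon$ unless stated otherwise.

### A.3 Theorem 3.3

The upper bound follows from (2), from $|\Delta_h|\le1$, and from $\Delta_h=0$ when $S=0$.

For the lower bound, relabel the exposure so that $a_{J+1}=1$. Mediators not mentioned below are uniform and independent of everything else. They affect neither $\theta$ nor $\theta_h$. Let $\sigma^2=(1-K^{-2})/3\ge1/4$ be the mean square of the bin midpoints.

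If $1\le S<10$, choose $j$ with $a_j=0$. Give $M_j$ the density $\{1+(1-A)\varepsilon m\}/2$, and let $\mu=(1+m_j)/2$. Then $Q\in\mathcal Q_J$ and $|\Delta_h|=\varepsilon(1/3-\sigma^2)/2=\varepsilon/(6K^2)$, which suffices.

From now on let $S\ge10$, and take $d=\min\{\lfloor\log_2(S/5)\rfloor,\lfloor K^2/4\rfloor\}$. Then $\delta$ is at least a constant multiple of $\min\{1,K^{-2}\log(S+1)\}$. We show that $\Delta_h$ is at least a constant multiple of $\delta$.

**Step 1: The model.** The mediators form at least $S\ge5n/2$ runs. Call the first $n/2-1$ mediators $X=(X_I)$. After them, select mediators $Z_1,\dots,Z_{2n}$ whose levels are $1,0,1,0,\dots$.

Let $X$ be uniform and independent of $A$. Given $X$ and $A=t$, let the $Z_l$ be independent with densities
$$\frac{1+\eta_lz}2,\qquad\eta=\varepsilon(\Gamma X+tu).$$
This defines a law $P_t$ for each $t\in[0,1]$. By (3), $|\eta_l|\le3\varepsilon$ and $v^\top\eta=0$. Let $Y$ be Bernoulli with mean
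$$\mu=\tfrac12\{1+\sin(\varepsilon v^\top Z)\}.$$

The function $F(\eta,z)=\log(1+\eta z)$ has $F_{\eta\eta}=O(1)$, $F_{\eta z}=O(1)$ and $F_{zz}=O(\varepsilon^2)$. Since $\|\varepsilon\Gamma\|=\sqrt2\,\varepsilon$, (A1) holds with $\Lambda=O(\varepsilon)$. Both partial derivatives of $F(\eta+\varepsilon u_l,z)-F(\eta,z)$ are $O(\varepsilon u_l)$. So (A2) holds with constant $O(\varepsilon u_l)$ for $Z_l$, and $D=O(\varepsilon)$. Thus $Q\in\mathcal Q_J$.

The even $Z_l$ do not depend on $A$, so $P^a=P_1$ and $\theta=\mathbb E_1\mu$.

Let $\bar Z_l$ be the midpoint of the bin containing $Z_l$. Given $X$, it equals the midpoint $z$ with probability $(1+\eta_lz)/K$. Let $\mathcal G_l$ be generated by the bins of $X$ and by $\bar Z_1,\dots,\bar Z_l$. Under $P_t$ and given $\mathcal G_{l-1}$, the vector $X$ has density proportional to $e^{-V}$ on a cube of side $w$, where
$$V=-\sum_{i<l}\log(1+\eta_i\bar Z_i).$$
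We have $|\partial_I\partial_{I'}V|\le2\varepsilon^2\sum_i|\Gamma_{iI}\Gamma_{iI'}|$. By (3),
$$|\partial_I^2V|\le4\varepsilon^2,\qquad\sum_{I'}\sqrt{|I'|}\,\sup|\partial_I\partial_{I'}V|\le4\varepsilon^2d\sqrt{|I|}. \tag{5}$$

**Step 2: Covariances within a cell.** Fix one of these conditional laws of $X$. Write $\mathbb E_I$, $\mathrm{Var}_I$ and $\mathrm{Cov}_I$ for further conditioning on all coordinates except $X_I$. We claim that if $|\partial_I\phi|\le s\sqrt{|I|}$ for all $I$, then for all $i$ and $I$,
$$|\mathrm{Cov}(\eta_i,\phi)|\le\frac{s\varepsilon\delta}2,\qquad|\mathrm{Cov}(X_I,\phi)-\mathbb E\,\mathrm{Cov}_I(X_I,\phi)|\le\frac{s\varepsilon^2w^2\sqrt{|I|}}2. \tag{6}$$

We use Dobrushin's contraction argument (see Föllmer, 1982). For $f\in C^1$, put $c_I=\sqrt{|I|}\sup|\partial_If|$ and $\|f\|_*=\sum_Ic_I$. A covariance is at most a quarter of the product of the two oscillations. For $I'\ne I$ we have $\partial_{I'}\mathbb E_If=\mathbb E_I\partial_{I'}f-\mathrm{Cov}_I(f,\partial_{I'}V)$. Together with (5) and $w^2d\le1$, these facts give
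$$|\mathrm{Cov}_I(f,\phi)|\le sw^2c_I/4,\qquad\|\mathbb E_If\|_*\le\|f\|_*-(1-\varepsilon^2)c_I.$$

Let $\Omega<\infty$ be the supremum of $|\mathrm{Cov}(f,\phi)|$ over $\|f\|_*=1$. For such $f$, the identity
$$\mathrm{Cov}(f,\phi)=\mathbb E\,\mathrm{Cov}_I(f,\phi)+\mathrm{Cov}(\mathbb E_If,\phi)$$
yields $|\mathrm{Cov}(f,\phi)|\le\Omega+c_I\{sw^2/4-(1-\varepsilon^2)\Omega\}$. Averaging over $I$ and then taking the supremum over $f$ shows that the term in braces is nonnegative. Hence $\Omega\le sw^2/2$. Now (6) follows from $\|\eta_i\|_*=\varepsilon d$ and $\|\mathbb E_IX_I\|_*\le\varepsilon^2\sqrt{|I|}$.

**Step 3: The coarsened law.** For even $l$, let $e_l(t)=\mathbb E_t(\eta_l\mid\mathcal G_{l-1})$ and $\tau_l=e_l(0)-e_l(1)$. Differentiating in $t$ gives
$$\tau_l=\int_0^1\mathrm{Cov}_t(\eta_l,\phi\mid\mathcal G_{l-1})\,dt,\qquad\phi=\partial_tV,\qquad\partial_I\phi=\varepsilon^2\sum_{i<l}\frac{u_i\Gamma_{iI}\bar Z_i^2}{(1+\eta_i\bar Z_i)^2}. \tag{7}$$
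Since $\sum_iu_i|\Gamma_{iI}|=\sqrt{|I|/n}$, we may take $s=2\varepsilon^2/\sqrt n$ in (6). Thus $|\tau_l|\le\varepsilon^3\delta/\sqrt n$.

The likelihood ratio of $P_h$ to the binned law under $P_1$ is
$$R=\prod_{l\text{ even}}\frac{1+e_l(0)\bar Z_l}{1+e_l(1)\bar Z_l}.$$
Given the past, each factor has mean one and variance at most $\tau_l^2$ under $P_1$. Therefore
$$\|R-1\|_{L^2(P_1)}\le\big(e^{\varepsilon^6\delta^2}-1\big)^{1/2}\le2\varepsilon^3\delta. \tag{8}$$

**Step 4: The mean drift.** By (5), the oscillation of $V$ along coordinate $I$ through the point $X$ is at most $|\partial_IV(X)|+4\varepsilon^2$. Comparison with the uniform law, together with $\mathrm{Var}_I(X_I)\le w^2/4$, gives
$$\mathrm{Var}_I(X_I)=\frac{w^2}{12}\Big[1+O\big(\varepsilon^2+\min\{1,|\partial_IV(X)|\}\big)\Big].$$
The ratio $\mathrm{Cov}_I(X_I,\phi)/\mathrm{Var}_I(X_I)$ lies between the infimum and supremum of $\partial_I\phi$. Hence (6) and (7) give
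$$\mathrm{Cov}_t(X_I,\phi\mid\mathcal G_{l-1})=\frac{\varepsilon^2w^2}{12}\sum_{i<l}u_i\Gamma_{iI}\bar Z_i^2+O\Big(\varepsilon^2w^2\sqrt{|I|/n}\;(\varepsilon+\zeta)\Big), \tag{9}$$
where $\zeta=\mathbb E_t[\min\{1,|\partial_IV(X)|\}\mid\mathcal G_{l-1}]$ takes values in $[0,1]$.

Under $P_t$ and given $X$, the variables $\bar Z_i/(1+\eta_i\bar Z_i)$ are independent, centered and bounded by 2. So $\mathbb E_t(\partial_IV)^2\le8\varepsilon^2$, and $\mathbb E_t\zeta\le3\varepsilon$.

Given $X$, the $\chi^2$ divergence between the laws of $Z_i$ under $P_t$ and $P_1$ is $O(\varepsilon^2u_i^2)$, so $\mathrm{TV}(P_t,P_1)=O(\varepsilon)$. With (8), this shows that $\mathbb E_h\zeta=O(\varepsilon)$, where $\mathbb E_h$ is expectation under $P_h$. Also $\mathbb E_h\bar Z_i^2=\sigma^2$, because each conditional law of $\bar Z_i$ has the form $(1+ez)/K$.

Multiply (9) by $\varepsilon v_l\Gamma_{lI}$, sum over $l$ and $I$, integrate over $t$, and apply $\mathbb E_h$. By (3) and (4),
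$$\mathbb E_h\sum_lv_l\tau_l=\varepsilon^3\delta\,\{\sigma^2/96+O(\varepsilon)\}.$$
Define $U=\sum_lv_l\{\bar Z_l-\sigma^2e_l(1)\}$. Then $\mathbb E_1U=0$ and $\mathbb E_hU=\sigma^2\,\mathbb E_h\sum_lv_l\tau_l$, so
$$\mathbb E_1\{(R-1)U\}=\varepsilon^3\delta\,\{\sigma^4/96+O(\varepsilon)\}. \tag{10}$$

**Step 5: From $U$ to the outcome.** We show that, in $L^2(P_1)$,
$$\big\|\mathbb E_1\{\sin(\varepsilon v^\top Z)\mid\mathcal G_{2n}\}-\varepsilon U\big\|=O(\varepsilon^2). \tag{11}$$
This follows from three approximations.

First, given $X$, the sum $v^\top Z$ has independent bounded terms and mean $v^\top\eta/3=0$. Its sixth moment is $O(1)$ by Hoeffding's inequality. So replacing $\sin(\varepsilon v^\top Z)$ by $\varepsilon v^\top Z$ costs $O(\varepsilon^3)$.

Second, $\mathbb E_1(Z_l-\bar Z_l\mid X,\mathcal G_{2n})=(w^2/12)\,\eta_l/(1+\eta_l\bar Z_l)$. Given $X$, these variables are independent and $O(\varepsilon)$, with means $w^2\eta_l/12$. Their $v$-weighted sum is therefore centered and has norm $O(\varepsilon)$. So $\mathbb E_1(v^\top Z\mid\mathcal G_{2n})$ is within $O(\varepsilon)$ of $v^\top\bar Z$.

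Third, put $\phi_i=\sum_{l>i}v_l\eta_l$. Since $v^\top\eta=0$,
$$\sum_lv_le_l(1)=\sum_{i=1}^{2n}\big\{\mathbb E_1(\phi_i\mid\mathcal G_i)-\mathbb E_1(\phi_i\mid\mathcal G_{i-1})\big\}.$$
By Bayes' rule, the $i$th term equals
$$\frac{\bar Z_i\,\mathrm{Cov}_1(\eta_i,\phi_i\mid\mathcal G_{i-1})}{1+\bar Z_i\,\mathbb E_1(\eta_i\mid\mathcal G_{i-1})}.$$
This is $O(\varepsilon^2/\sqrt n)$, by (6) with $s=\varepsilon/\sqrt n$. The terms are martingale differences, so $\|v^\top\bar Z-U\|=O(\varepsilon^2)$. This proves (11).

Finally, $\Delta_h=\mathbb E_1\{(R-1)\,\mathbb E_1(\mu\mid\mathcal G_{2n})\}$. By (8), (10), (11) and the Cauchy–Schwarz inequality,
$$\Delta_h=\varepsilon^4\delta\,\{\sigma^4/192+O(\varepsilon)\}.$$
Since $\sigma^2\ge1/4$, a small absolute $\varepsilon$ completes the proof. ∎

### A.4 Lemma 4.1

Let $M$ be uniform and independent of $A$, so that $\theta_h=\theta$. Let $\mathcal N$ be the set of points queried when $\mu\equiv0$, and put $r=\min\{1,\sqrt J/(5K)\}$. Following the regularization of Lasry and Lions (1986), define on $\mathbb R^J$
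$$q(y)=\tfrac12\min\{\mathrm{dist}(y,\mathcal N)^2,r^2\},\qquad F(x)=\sup_y\{q(y)-|x-y|^2\}.$$

The function $F(x)+|x|^2$ is a supremum of affine functions, so it is convex. The function $q(y)-|y|^2/2$ is concave. Hence
$$F(x)-|x|^2=\sup_y\{q(y)-|y|^2/2-|y-2x|^2/2\}$$
is concave, being a partial supremum of a jointly concave function. It follows that $\mu=F/2$ has a 1-Lipschitz gradient. Also $0\le\mu\le r^2/4$, which implies $|\nabla\mu|^2\le2\mu\le1$. So $\mu$ is allowed in $\mathcal Q_J$.

This $\mu$ vanishes on $\mathcal N$ and equals $r^2/4$ at distance at least $r$ from $\mathcal N$. A ball of radius $r$ has volume at most $(2\pi er^2/J)^{J/2}$, so $K^J$ such balls cover at most half of the cube. Thus $\theta\ge r^2/8$. The rule returns the same value for $\mu$ and for the zero function, so it errs on one of them by at least $r^2/16\ge\min\{1,J/K^2\}/400$. ∎

### A.5 Theorem 5.1

Take $d=\min\{\lfloor\log_2(S/4)\rfloor,\lfloor K^2/4\rfloor\}$. Then $2n\le S$, and it suffices to separate the targets by a constant multiple of $\delta$. We construct two Gaussian systems and then realize them as limits of models in $\mathcal Q_J$.

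**Step 1: Two Gaussian systems.** Consider systems in $\mathbb R^{2n}$ of the form
$$Z=\eta+\omega,\qquad\eta=BZ+\gamma A+\Theta\xi, \tag{12}$$
where $B$ is strictly lower triangular and $\xi,\omega$ are independent standard normal vectors. Put $\lambda=\varepsilon w$, $G=\Gamma\Gamma^\top$ and $\Sigma=\mathrm{Id}+\lambda^2G$.

The first system has $B=0$, $\gamma=\varepsilon u$ and $\Theta=\lambda\Gamma$, padded with zero columns.

In the second system, row $l$ of $B$ holds the coefficients for regressing coordinate $l$ of $N(0,\Sigma)$ on the earlier coordinates. The residual variance lies between 1 and $\Sigma_{ll}$, so it equals $1+s_l^2$ with $0\le s_l\le\lambda$. Take $\Theta=\mathrm{diag}(s_l)$ and $\gamma=\varepsilon(\mathrm{Id}-B)u$.

In both systems, $Z\mid A\sim N(\varepsilon uA,\Sigma)$.

Let $|G|$ be the matrix of absolute values of $G$. By (3) its row sums are at most $2d$, so $\|\lambda^2|G|\|\le2\varepsilon^2\delta$. In the second system,
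$$B_{l,<l}=\lambda^2G_{l,<l}(\mathrm{Id}+\lambda^2G_{<l,<l})^{-1}.$$
By the Neumann series, $B$ differs from the strictly lower triangular part of $\lambda^2G$ by a matrix bounded entrywise by $\sum_{k\ge2}(\lambda^2|G|)^k$. With (4), this gives
$$\|B\|=O(\varepsilon^2\delta),\qquad v^\top Bu=\varepsilon^2\delta/8+O(\varepsilon^4\delta^2).$$

Now assign exposure 1 to odd coordinates and 0 to even ones. This replaces $\gamma A$ in (12) by $(\mathrm{Id}-\Pi)\gamma$, where $\Pi$ projects onto the even coordinates. The covariance of $Z$ remains $\Sigma$. Its mean is $\varepsilon u$ in the first system and $\varepsilon u+\varepsilon(\mathrm{Id}-B)^{-1}\Pi Bu$ in the second.

So $v^\top Z$ has variance 1 in both systems, and its means are $0$ and $\varepsilon^3\delta\{1/8+O(\varepsilon^2)\}$. For $\mu=\frac12\{1+\sin(\varepsilon v^\top Z)\}$, the two path-specific means differ by
$$\tfrac12e^{-\varepsilon^2/2}\sin\big[\varepsilon^4\delta\{1/8+O(\varepsilon^2)\}\big], \tag{13}$$
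which is at least a constant multiple of $\delta$.

**Step 2: Realization on a cube.** Let $N$ be large. Begin with $2n$ groups of $N^2$ independent uniform mediators $X_{li}$, independent of $A$, and set
$$\xi_l=\frac{\sqrt2}N\sum_{i=1}^{N^2}\cos\{\pi K(X_{li}+1)\}.$$
Each $\xi_l$ has mean 0 and variance 1. The cosine has period $w$, so $\xi$ is independent of the bins of $X$.

Next come $2n$ blocks of $N$ mediators. Let $Z_l$ be $\sqrt{3/N}$ times the sum of block $l$, and define $\eta=BZ+\gamma A+\Theta\xi$ as in (12). Given $A$, $X$ and the earlier blocks, the mediators of block $l$ are independent with density
$$\tfrac12\exp\big\{\eta_l\sqrt{3/N}\,m-\psi_N(\eta_l)/N\big\},\qquad m\in[-1,1].$$
The normalizer satisfies $|\psi_N'|\le\sqrt{3N}$ and $0\le\psi_N''\le3$, and $\psi_N(\eta)\to\eta^2/2$ locally uniformly.

Let $A$ be a fair coin, and let $Y$ be Bernoulli with mean $\mu$ in both arms. Assign level 1 to $X$ and the odd blocks, and level 0 to the even blocks. Append independent uniform mediators and choose $a_{J+1}$ so that there are exactly $S$ switches.

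We check that both models belong to $\mathcal Q_J$. As functions of the mediators, $Z$ and any vector of partial block sums, scaled in the same way, have Jacobians of norm at most $\sqrt3$. The Jacobian of $\xi$ has norm at most $\sqrt2\,\pi K$, and $\|\Theta\|\le\sqrt2\,\varepsilon w$. So $\eta$ has Jacobian of norm $O(\varepsilon)$.

In the Hessian of any sum of log densities, the terms that do not involve $\nabla^2\eta_l$ therefore have total norm $O(\varepsilon)$. The remaining terms are multiples of the $\nabla^2\eta_l$, with coefficients at most $2\sqrt{3N}$. For fixed $n$ and $K$ we have $\|\nabla^2\eta_l\|=O(1/N)$. Thus (A1) holds with $\Lambda\le1$ for large $N$.

If $T$ contains a fraction $t_l$ of block $l$, the squared gradient in (A2) is at most
$$6\sum_lt_l\gamma_l^2+O(\varepsilon^2)\sum_lt_l^2\gamma_l^2.$$
So (A2) holds with $D_j^2=O(\gamma_l^2/N)$ in block $l$, and $D=O(|\gamma|)=O(\varepsilon)$. The gradient and Hessian of $\mu$ are also $O(\varepsilon)$.

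**Step 3: Passage to the limit.** Fix $A$. With $X$ integrated out, the density of the block mediators relative to the uniform law is
$$p_N(Z)=\mathbb E_\xi\exp\Big[\sum_l\{\eta_lZ_l-\psi_N(\eta_l)\}\Big].$$
Under the uniform law, $Z$ and $\xi$ are independent and each converges in distribution to a standard normal vector. Use independent Skorokhod representations to make both convergences almost sure.

By Fatou's lemma, $\liminf p_N\ge p$, where $p$ is the likelihood ratio of the law of $Z$ in (12) to the standard normal law. Since $p_N$ and $p$ both have mean one, $p_N\to p$ in $L^1$. By Step 1 the limit $p$ is the same for both systems. Hence the total variation distance between the two laws of the block mediators given $A$ tends to zero.

In both models, the bins of $X$ and of the appended mediators are uniform and independent of $A$, the blocks and $Y$. The law of $Y$ given the blocks is also the same in both. So the two laws of $(A,\widetilde M,Y)$ are within $\rho$ for large $N$.

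The same $L^1$ argument, with $\gamma A$ replaced by $(\mathrm{Id}-\Pi)\gamma$, shows that $\theta$ converges in each model to its Gaussian value. For large $N$, the two targets therefore differ by at least half of (13). ∎
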